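# One Neuron per Layer: Memory and Forgetting in Widening ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unshaped ReLU network at initialization, the correlation $\rho_\ell$ of two inputs tends to one. The rescaled gap $q_\ell=\ell^2(1-\rho_\ell)$ follows an SDE whose singularity at time zero hides the initial condition. We ask whether the inputs are really forgotten, in a single infinitely deep network with widths $n_\ell\sim\kappa\ell^\gamma$. The answer is not monotone in the width.

- First, linear growth removes the singularity. For $n_\ell\sim\kappa\ell$ with $\kappa>1$, the process $q_\ell$ converges in logarithmic time to a stationary diffusion with a squared Gamma marginal. For $\kappa\le1$ it tends to zero in probability.
- Second, for three or more inputs, the correlation matrix forgets its initial value in total variation if and only if the widths grow by at least one neuron per layer and at most cubically. Both endpoints forget.

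Thus a network with widths $0.99\,\ell$ or $\ell^4$ retains information about its inputs forever, while one with widths $\ell$, $\ell^2$ or $\ell^3$ retains none.

## 1 Introduction

Li and Nica (2024) studied an unshaped ReLU multilayer perceptron (MLP) of width $n$ at layer $\ell=tn$. They described the rescaled correlation $q_\ell=\ell^2(1-\rho_\ell)$ by a stochastic differential equation (SDE), whose logarithmic form is

$$d\log q_t=2\left(\frac{1-\frac{\sqrt2}{3\pi}\sqrt{q_t}}{t}-1\right)dt+2\sqrt2\,dB_t .\tag{1.1}$$

They noted that the singularity leaves the initial condition unclear, and that their simulations hardly depend on it.

When $q$ is small, the drift in (1.1) is about $2(1/t-1)$, which changes sign where depth equals width. A network of constant width passes this point once. A network of width $n_\ell\sim\kappa\ell$ stays at $t=1/\kappa$ forever, so we may expect a phase transition at $\kappa=1$. Growing widths also give an exact meaning to the loss of the initial condition, since there is now one infinite network and one Markov chain. We therefore ask:

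*For which rates of widening can the correlations at infinite depth distinguish one set of inputs from another?*

We prove two results.

- For linear growth we find the analogue of (1.1) and its equilibrium law (Theorem 3.2).
- For every polynomial growth rate we decide whether the inputs are remembered (Theorem 2.1).

| Width $n_\ell$ | Limit of $q_\ell$ | Inputs are |
|---|---|---|
| $\ell^\gamma$ with $\gamma<1$, or $\kappa\ell$ with $\kappa<1$ | $0$ | remembered |
| $\ell+O(1)$ | $0$, in probability only | forgotten |
| $\kappa\ell$ with $\kappa>1$ | $\frac{9\pi^2}{2}(\Gamma_{\kappa-1}/\kappa)^2$, in law | forgotten |
| $\ell^\gamma$ with $1<\gamma\le3$ | $9\pi^2/2$ | forgotten |
| $\ell^\gamma$ with $\gamma>3$ | $9\pi^2/2$ | remembered |

Here $\Gamma_\nu$ is a Gamma variable of shape $\nu$ and unit scale.

Section 2 introduces the model and states the main theorem. Section 3 derives the stationary SDE. Section 4 proves memory and Section 5 proves forgetting. The single-layer calculations are collected in the appendices.

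### 1.1 Related Work

At infinite width, correlations follow the kernel of Cho and Saul (2009), and $q_\ell\to9\pi^2/2$ (Hayou et al., 2019). At finite width, the fluctuations of norms are governed by $\sum_\ell1/n_\ell$ (Hanin and Rolnick, 2018; Hanin and Nica, 2020). This series diverges on both sides of our first threshold and converges on both sides of the second. Diffusion limits at constant width are due to Li et al. (2022) for shaped activations and to Li and Nica (2024) for the unshaped ReLU.

Two further papers are close to ours. Jakub and Nica (2024) computed the one-layer mean and variance of the log-angle for variable widths, and predicted decay at rate $\exp(-\sum 1/n_i)$. The leading constants in Lemma 2.2 are theirs. We rederive them because we need errors that are uniform as the angle vanishes.

Matzberger and Prochno (2026) study recovery from noisy outputs when the weights are known. They show that initial angles affect the infinite-width distance at depth $L$ only on the scale $L^{-2}$. They also show that the distance between the images of antipodal inputs concentrates on this scale exactly when the width is much larger than $L^3$. Our exponent three has the same origin. Neither paper compares the laws produced by different inputs, and we know of no earlier result on the linear threshold or on the failure of monotonicity.

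Ergodicity in depth with layers of fixed size was studied by Dunlop et al. (2018) and Avelin and Karlsson (2022). Our notion of memory comes from reconstruction on trees (Evans et al., 2000) and on layered random graphs (Makur et al., 2020), where sufficiently fast growth of the layers makes reconstruction possible.

The proofs borrow several standard ideas: alignment under random matrix products (Bougerol and Lacroix, 1985), the zero-two argument (Derriennic, 1976), and coupling by steering at a cost in relative entropy (Arnaudon et al., 2006; Altschuler and Chewi, 2023). We also use the conditional positive definiteness of $|x|^3$ (Micchelli, 1986).

## 2 Background on Widening Networks

| Notation | Description | Notation | Description |
|---|---|---|---|
| $m$ | number of inputs | $n_\ell$ | number of rows of $W_\ell$ |
| $x^\alpha_\ell$ | normalized features | $\rho_\ell$ | matrix $[\langle x_\ell^\alpha,x_\ell^\beta\rangle]$ |
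| $D_\ell=D^e_\ell$ | distance within a pair $e=\{\alpha,\beta\}$ | $\delta_\ell$ | $\max_eD^e_\ell$ |
| $y_\ell$ | $\ell D_\ell=\sqrt{2q_\ell}$ | $\lambda$ | $1/(3\pi)$ |

Let $x_0^1,\dots,x_0^m$ be distinct unit vectors, and let the matrices $W_\ell$ have iid $N(0,1)$ entries. Define

$$x_{\ell+1}^\alpha=\frac{\varphi(W_\ell x_\ell^\alpha)}{|\varphi(W_\ell x_\ell^\alpha)|},\qquad\varphi(z)=\sqrt2\max(z,0).$$

By homogeneity, these are the directions of the hidden layers of the usual MLP without biases. **We assume throughout that $n_\ell\ge2m$ and $n_\ell\sim\kappa\ell^\gamma$ with $\kappa,\gamma>0$. If $\kappa=\gamma=1$, we assume $n_\ell=\ell+O(1)$.** We call the network *narrow* if $\gamma<1$, or if $\gamma=1$ and $\kappa<1$.

Given the past, the pre-activations of the $n_\ell$ neurons are iid $N(0,\rho_\ell)$ vectors. Hence $(\rho_\ell)$ is a Markov chain on the set $\mathcal R$ of correlation matrices with off-diagonal entries less than one. If an input is mapped to zero or two inputs merge, we send the chain to an absorbing state. Let $\mathcal E$ be the event that this never happens.

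A layer in which every input activates at least two neurons almost surely keeps distinct directions distinct. Therefore, for every starting point,

$$\mathbb P_\rho(\mathcal E)\ge\prod_\ell\max\{4^{-m},\,1-m(n_\ell+1)2^{-n_\ell}\}>0.\tag{2.1}$$

### 2.1 Memory at Infinite Depth

The chain conditioned on $\mathcal E$ is again Markov, so the following limit exists:

$$\mathrm{TV}_\infty(\rho,\rho')=\lim_{\ell\to\infty}\big\|\mathbb P_\rho(\rho_\ell\in\cdot\mid\mathcal E)-\mathbb P_{\rho'}(\rho_\ell\in\cdot\mid\mathcal E)\big\|_{\rm TV}.$$

Observing the full array $(x^\alpha_\ell)_\alpha$ gives the same limit, since its conditional law depends only on $\rho_{\ell-1}$. The distance at layer $\ell$ equals the distance between the laws of $(\rho_j)_{j\ge\ell}$. Reverse martingale convergence then gives

$$\mathrm{TV}_\infty(\rho,\rho')=\sup_A|\mathbb P_\rho(A\mid\mathcal E)-\mathbb P_{\rho'}(A\mid\mathcal E)|,\tag{2.2}$$

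where $A$ ranges over the tail events of the chain.

**Theorem 2.1 (Memory and Forgetting).** *Let $m\ge3$.*

1. *If the network is narrow, or if $\gamma>3$, then $\mathrm{TV}_\infty(\rho,\rho')>0$ for Lebesgue almost every $(\rho,\rho')\in\mathcal R^2$, and $\sup\mathrm{TV}_\infty=1$.*
2. *If $\gamma=1$ and $\kappa\ge1$, or if $1<\gamma\le3$, then $\mathrm{TV}_\infty(\rho,\rho')=0$ for all $\rho,\rho'\in\mathcal R$.*

### 2.2 The Effect of One Layer

The infinite-width correlation map is $K(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ (Cho and Saul, 2009). It sends a distance $D\in(0,2]$ to $F(D)$, where

$$F(D)^2=2-2K(1-D^2/2)=D^2-2\lambda D^3+O(D^5).$$

We will use the functions

$$b(D)=\log\frac D{F(D)}=\lambda D+O(D^2),\qquad H(D)=\frac1{F(D)}-\frac1D=\lambda+\tfrac32\lambda^2D+O(D^2).\tag{2.3}$$

Note that $b(D)\asymp D$ on all of $(0,2]$.

Consider a layer with $n$ neurons and a pair $x,x'$ at distance $D$. For a row $w$, put $U=\varphi(\langle w,x\rangle)$, $U'=\varphi(\langle w,x'\rangle)$, $p=(U'-U)/F(D)$, and

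$$\xi=\big(U^2-1,\ U'^2-1,\ p^2-1,\ p(U+U')\big).$$

This vector is centered. It is subexponential uniformly in the pair, because $|p|\le C|\langle w,x'-x\rangle|/D$. Let $\bar\xi$ be its average over the rows. Call the layer *regular* if $|\bar\xi|\le1/4$ for every pair. By Bernstein's inequality, regularity fails with probability at most $Ce^{-cn}$. A regular layer keeps the chain in $\mathcal R$, by (A.1) below.

The **trimmed chain** moves like $(\rho_\ell)$ on regular layers and stays in place on the others. If both chains start at layer $k$ from the same state, they agree forever with probability at least $1-\varepsilon_k$. Here and below, $\varepsilon_k\to0$ denotes a sequence that does not depend on the state.

**Conventions.** Unless stated otherwise, all lemmas and propositions concern the trimmed chain for any fixed number of inputs, started at a sufficiently large layer $k$ from any state in $\mathcal R$. Constants $C,c>0$ depend on neither $k$ nor that state. A constant $C_k$ may depend on $k$, and $C_*$ on both. We write $\mathbb E_j$ for conditional expectation given the chain up to layer $j$, and $|\cdot|$ for the Frobenius norm of a matrix.

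For each pair, define $\Psi_\ell$ by

$$D_{\ell+1}=F(D_\ell)e^{\Psi_\ell},\qquad\text{equivalently}\qquad\frac1{D_{\ell+1}}=\Big(\frac1{D_\ell}+H(D_\ell)\Big)e^{-\Psi_\ell}.\tag{2.4}$$

The next three lemmas describe one step from a given state. They are proved in Appendix A.

**Lemma 2.2 (One Pair).** *Let $\omega=(D^{1/4}+n^{-1/2})/n$. Then $|\Psi|\le C$, and*

$$\mathbb E\Psi=-\frac1n+O(\omega),\qquad\mathbb E\Psi^2=\frac2n+O(\omega),\qquad\mathbb E|\Psi|^3\le Cn^{-3/2}.$$

For two pairs with a common point, let $S$ be the squared sine of the spherical angle between them at that point. Set $S=1$ if either pair is antipodal. For $R\ge1$, define the convex set

$$\mathcal K_\ell(R)=\{\rho\in\mathcal R:\ 1-\rho^{\alpha\beta}\le R\ell^{-2}\text{ for all }\alpha,\beta,\quad\rho\succeq R^{-1}\ell^{-2}I\}.$$

We couple two chains *synchronously* by realizing each state $\rho$ as the columns of $\rho^{1/2}$ and using the same rows $w\in\mathbb R^m$ for both.

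**Lemma 2.3 (Comparison).** *Suppose that $\Psi,\tilde\Psi$ belong to either*

- *(a) two pairs with a common point, with $t=S^{1/2}+\delta^{1/4}$; or*
- *(b) the same pair of labels in synchronously coupled states $\rho,\tilde\rho\in\mathcal K_\ell(R)$, with $t=\ell^2|\rho-\tilde\rho|$.*

*Then for smooth $f$, with constants depending on $f$ and $R$,*

$$|\mathbb E[f(\Psi)-f(\tilde\Psi)]|\le\frac{Ct}n+Ce^{-cn},\qquad\mathbb E[f(\Psi)-f(\tilde\Psi)]^2\le\frac{Ct^2}n+Ce^{-cn}.$$

**Lemma 2.4 (One Angle).** *Let $S_+$ be the next value of $S$. For each sufficiently small $a>0$, all large $n$ and all $\eta>0$,*

$$\mathbb E(S_++\eta)^a\le\Big(1-\frac cn\Big)(S+\eta)^a+\frac{C\eta^a}n+C(\delta+e^{-cn})\eta^{a-1}.$$

We fix such an $a\le1/4$ for the rest of the paper. If $\gamma=1$ and $\kappa\ne1$, we also require $a<|\kappa-1|$.

## 3 A Stationary SDE for Linear Growth

We first explain the threshold informally. By Lemma 2.2, the mean increment of $\log y_\ell$ is about

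$$\frac1\ell-\frac{\lambda y_\ell}{\ell}-\frac1{n_\ell}.$$

The three terms come from the rescaling, the kink of the ReLU, and the finite width. If $n_\ell\sim\kappa\ell$, they all have order $1/\ell$, as does the variance $2/n_\ell$. The natural time is then $s=\log\ell$. At small $y$ the drift is $1-1/\kappa$, so an equilibrium should exist exactly when $\kappa>1$.

### 3.1 Precise Results

**Lemma 3.1 (Moments).**

- *(a) If $\gamma\ge1$, then $\|D_\ell\|_4\le C/(\ell-k+1)$. In particular, $\|\omega_\ell\|_2\le C_k\ell^{-5/4}$.*
- *(b) If $\gamma=1$ and $\kappa>1$, then $\limsup_\ell\mathbb Ey_\ell^{-a}\le C$.*
- *(c) If the network is narrow, then $\mathbb Ey_\ell^a+\mathbb Ey_\ell\le C_k\ell^{-c}$. If $\gamma<1$, this holds for every $c$.*

*Proof.* (a) Put $v_\ell=\mathbb ED_\ell^4\le16$. From (2.4), Lemma 2.2 and Jensen's inequality,

$$v_{\ell+1}\le(1+C/\ell)v_\ell-cv_\ell^{5/4}.$$

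Decrease $c$ so that the right side is increasing on $[0,256]$. Induction then gives $v_\ell\le B(\ell-k+1)^{-4}$, provided $B\ge16$ and $cB^{1/4}\ge C+4$.

For the other parts, Young's inequality gives $\omega\le\epsilon D+C_\epsilon n^{-4/3}$ for every $\epsilon>0$. Also, for $s=\pm a$,

$$\mathbb E_\ell(D_{\ell+1}/D_\ell)^s=e^{-sb(D_\ell)}\big(1-s(1-s)/n_\ell+O(\omega_\ell)\big).$$

(b) Take $s=-a$. Since $1+a<\kappa$, we obtain

$$\mathbb E_\ell y_{\ell+1}^{-a}\le(1-c/\ell)y_\ell^{-a}+Cy_\ell^{1-a}/\ell.$$

Part (a) gives $\limsup\mathbb Ey_\ell^{1-a}\le C$, and the claim follows.

(c) Take $s=a$ and absorb $\epsilon D$ into $b(D)$. This gives

$$\mathbb ED_\ell^a\le C\exp\Big(-\sum_{j=k}^{\ell-1}\big(a(1-a)n_j^{-1}-Cn_j^{-4/3}\big)\Big).$$

If $\gamma<1$, this decays faster than any power, and so does $\mathbb ED_\ell\le C\mathbb ED_\ell^a$. If $\gamma=1$, then $(1-a)/\kappa>1$ gives the bound on $\mathbb Ey_\ell^a$. Interpolation with (a) bounds $\mathbb Ey_\ell$. ∎

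**Theorem 3.2 (Stationary Limit).** *Let $m\ge2$ and $\gamma=1$, and condition the original network on $\mathcal E$. If $\kappa>1$, then as $\ell\to\infty$ the process $(y_{\lfloor\ell e^s\rfloor})_{s\ge0}$ converges weakly in the Skorohod topology to the positive stationary solution of*

$$dY_s=Y_s\Big(1-\frac{Y_s}{3\pi}\Big)ds+\sqrt{2/\kappa}\;Y_s\,dB_s.\tag{3.1}$$

*In particular,*

$$\ell^2(1-\rho_\ell^{\alpha\beta})\xrightarrow{d}\frac{9\pi^2}2\Big(\frac{\Gamma_{\kappa-1}}\kappa\Big)^2,\qquad\alpha\ne\beta.$$

*If $\kappa\le1$, then $\ell^2(1-\rho^{\alpha\beta}_\ell)\to0$ in probability.*

*Proof.* It suffices to treat the trimmed chain. The limit will not depend on its starting state, so the theorem follows by conditioning on $\rho_k$ and letting $k\to\infty$.

Put $X_\ell=\sum_{j=k}^{\ell-1}\Psi_j$ and $\sigma^2=2/\kappa$. Iterating (2.4) gives

$$\frac1{y_\ell}=\frac i\ell\,\frac{e^{-(X_\ell-X_i)}}{y_i}+\frac1\ell\sum_{j=i}^{\ell-1}H(D_j)e^{-(X_\ell-X_j)}.\tag{3.2}$$

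By Lemma 3.1(a), $\sum\mathbb E\omega_j<\infty$ and $H(D_j)\to\lambda$ almost surely. Lemma 2.2 then gives convergence of the drift and of the predictable variation, together with Lyapunov's condition. By the martingale functional central limit theorem,

$$(X_{\lfloor ie^s\rfloor}-X_i)_{s\ge0}\Rightarrow(\sigma B_s-s/\kappa)_{s\ge0}\qquad(i\to\infty).\tag{3.3}$$

The same holds after conditioning on any events determined by $y_i$ whose probabilities are bounded below. Thus the limit is asymptotically independent of $y_i$.

Take $i=\lfloor\ell e^{-T}\rfloor$. After reversing time, the second term of (3.2) converges in law to

$$\lambda\int_0^Te^{\sigma B_s-(1-1/\kappa)s}\,ds.$$

If $\kappa\le1$, this tends to infinity almost surely as $T\to\infty$, so $y_\ell\to0$ in probability.

If $\kappa>1$, then $1/y_i$ is tight by Lemma 3.1(b). The first term of (3.2) therefore vanishes in probability as $\ell\to\infty$ and then $T\to\infty$. The identity of Dufresne (1990) states that for $\mu>0$,

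$$\int_0^\infty e^{\sigma B_s-\mu s}ds\overset d=\frac2{\sigma^2\,\Gamma_{2\mu/\sigma^2}}.$$

With $\mu=1-1/\kappa$, it gives $y_\ell\Rightarrow Y_0=3\pi\Gamma_{\kappa-1}/\kappa$.

Finally, (3.2) and (3.3) give convergence of the process to the $Y$ defined by

$$\frac1{Y_s}=e^{-\mu s-\sigma B_s}\Big(\frac1{Y_0}+\lambda\int_0^se^{\mu r+\sigma B_r}dr\Big).$$

By Itô's formula, $Y$ solves (3.1). It is stationary because each of its marginals is the limit law of $y_\ell$. ∎

## 4 Memory in Narrow and in Very Wide Networks

The two memory phases have different causes. In a narrow network, the inputs approach each other so quickly that the total effect $\sum b(D_\ell)$ of the kink is finite. The layers then act like random matrices and align all difference vectors. Aligned vectors receive the same noise, so the ratios of their lengths freeze.

In a very wide network, the inputs determine an additive constant in $3\pi/D_\ell\approx\ell$. Layer $\ell$ adds noise of variance about $\ell^2/n_\ell$ to this quantity. The constant survives if these variances are summable.

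### 4.1 Precise Results

The first lemma quantifies alignment. We will use it again at the critical slope.

**Lemma 4.1 (Alignment).** *If $\gamma\le1$, then for any two pairs with a common point,*

$$\sum_{j=k}^\ell\frac{\mathbb ES_j^a}{n_j}\le C_k+C\sum_{j=k}^\ell\frac{\mathbb E(1\wedge j\delta_j)^a}j.$$

*Proof.* Let $L$ range over $k,2k,4k,\dots$, and put $\eta_L=L^{-2/a}+\sum_{j=L}^{2L-1}\mathbb E_L\delta_j$. Iterate Lemma 2.4 with $\eta=\eta_L$, and use $S\le1$. For $L\le j\le2L$ this gives

$$\mathbb E_LS_j^a\le\pi_{L,j}S_L^a+C(1\wedge\eta_L)^a,\qquad\pi_{L,j}=\prod_{i=L}^{j-1}(1-c/n_i).$$

We have $\sum_j\pi_{L,j}/n_j\le C$, and $\pi_{L,2L}\le1-c$ because $\gamma\le1$. Summing first over the endpoints of the blocks and then within each block gives

$$\sum_{j=k}^\ell\frac{\mathbb ES_j^a}{n_j}\le C+C\sum_{L\le\ell}L^{1-\gamma}\,\mathbb E(1\wedge\eta_L)^a.$$

If $\gamma<1$, then $\mathbb E\eta_L\le C_kL^{-2/a}$ by Lemma 3.1(c), and the right side is at most $C_k$.

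If $\gamma=1$, Lemma 2.2 gives $\mathbb E_i\delta_j\le C\delta_i$ for $i\le j\le2i$. Hence $\eta_L\le L^{-2/a}+CL\delta_L$. By Jensen's inequality, we also have $\mathbb E(1\wedge L\delta_L)^a\le C\,\mathbb E(1\wedge j\delta_j)^a$ for $L\ge2k$ and $L/2\le j<L$. Averaging over these $j$ completes the proof. ∎

**Proposition 4.2 (Ratios Freeze).** *Let the network be narrow. For pairs $e,\tilde e$ with a common point, $\Delta_\ell=\log(D_\ell^e/D_\ell^{\tilde e})$ converges almost surely, and*

$$\mathbb E\sup_\ell|\Delta_\ell-\Delta_k|\le C_k.$$

*The ratios $D^e_\ell/\delta_\ell$ converge to the distances between $m$ distinct points on a line.*

*Proof.* The increments are

$$\Delta_{j+1}-\Delta_j=-b(D_j^e)+b(D_j^{\tilde e})+\Psi_j^e-\Psi_j^{\tilde e}.\tag{4.1}$$

By Lemma 2.3(a), their absolute conditional means and their conditional second moments are at most

$$C\big(\delta_j+(S_j^a+\delta_j^a)/n_j+e^{-cn_j}\big).$$

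By Lemmas 3.1(c) and 4.1, the expectations of these bounds sum to at most $C_k$. So $\Delta-\Delta_k$ is an $L^2$-bounded martingale plus a process of integrable variation. This proves the convergence and the maximal bound.

Any two pairs are linked through a third, so all ratios have positive finite limits. Since $\delta_\ell\to0$, the limits are distances in a Euclidean configuration, and each $S_\ell$ converges. Its limit is zero because $\sum S_j^a/n_j<\infty=\sum1/n_j$. Hence every triple in the limiting configuration is collinear. ∎

For $\gamma>1$ we use the coordinate

$$u_\ell=u(D_\ell),\qquad u(D)=\frac{3\pi}D+\frac32\log D.$$

The logarithm accounts for a known correction at infinite width; see Matzberger and Prochno (2026). Note that $-u'(D)\asymp D^{-2}$ on $(0,2]$.

**Lemma 4.3 (Superlinear Growth).** *If $\gamma>1$, then $\ell D_\ell\to3\pi$ almost surely. Moreover:*

- *(a) if $\gamma<3$, then $\mathbb E|u_\ell-\ell|\le C_*\ell^{(3-\gamma)/2}$;*
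- *(b) if $\gamma=3$, then $u_\ell-\ell=o(\ell^{1/4})$ almost surely;*
- *(c) if $\gamma>3$, then $\mathbb E\sup_\ell|u_\ell-u_k-(\ell-k)|\le C+\varepsilon_k/D_k$.*

*Proof.* By (2.3), $u(F(D))=u(D)+1+O(D^2)$. Hence

$$u_{j+1}=u_j+1+O(D_j^2)+\zeta_j,\qquad\zeta_j=\frac{3\pi}{F(D_j)}(e^{-\Psi_j}-1)+\frac32\Psi_j.\tag{4.2}$$

Lemma 3.1(a) gives $\sum\mathbb ED_j^2\le C$. Since $\sum1/n_j<\infty$, (2.4) gives $\|1/D_j\|_2\le C(j+1/D_k)$. By Lemma 2.2,

$$\mathbb E|\mathbb E_j\zeta_j|\le\frac{C(j+1/D_k)}{n_j},\qquad\mathbb E\zeta_j^2\le\frac{C(j+1/D_k)^2}{n_j}.\tag{4.3}$$

Summing these bounds and applying Doob's inequality proves (a) and (c). They also show that $\sum\zeta_j/j$ converges almost surely, as does $\sum\zeta_j/j^{1/4}$ when $\gamma=3$. Kronecker's lemma gives the remaining claims. ∎

*Proof of Theorem 2.1(1).* Let $A$ be the tail event that $\mathcal E$ holds and $D_\ell^{12}<D_\ell^{13}$ for all large $\ell$. Take linearly independent inputs, and let $x_0^2\to x_0^1$ with the others fixed.

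Fix the weights of the first $k$ layers so that $x_k^1$ and $x_k^3$ are defined and distinct, which is necessary for $\mathcal E$. By continuity, $D_k^{12}\to0$ while $D_k^{13}$ stays fixed. Apply Proposition 4.2 in the narrow case, and Lemma 4.3(c) when $\gamma>3$. By Markov's inequality, the trimmed chain started at layer $k$ belongs to $A$ with probability at least $1-\varepsilon_k-o(1)$.

Integrating over the first $k$ layers gives $\limsup\mathbb P(\mathcal E\setminus A)\le2\varepsilon_k$ for every large $k$. By (2.1), $\mathbb P(A\mid\mathcal E)\to1$. Exchanging inputs 2 and 3 gives $\mathbb P(A\mid\mathcal E)\to0$. Thus $\sup\mathrm{TV}_\infty=1$ by (2.2).

Both $\mathbb P_\rho(A)$ and $\mathbb P_\rho(\mathcal E)$ are integrals of fixed bounded functions against $N(0,\rho)^{\otimes n_0}$. They are therefore real analytic on the connected open set of positive definite correlation matrices. We have just shown that their ratio is not constant. Hence $\mathbb P_\rho(A\mid\mathcal E)\ne\mathbb P_{\rho'}(A\mid\mathcal E)$ for almost every $(\rho,\rho')$. ∎

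## 5 Forgetting Between the Two Thresholds

Between layers $\ell$ and $2\ell$, the noise moves $\ell^2\rho$ by about $\sqrt{\ell/n_\ell}$. If $\rho\in\mathcal K_\ell(R)$, it acts in every direction. Two such states within this distance should therefore have overlapping futures. Accordingly, we call $\rho,\rho'$ **$R$-close at layer $\ell$** if

$$\rho,\rho'\in\mathcal K_\ell(R)\qquad\text{and}\qquad\ell^2|\rho-\rho'|\le R\sqrt{\ell/n_\ell}.$$

We will prove this overlap, and then show that two chains become close infinitely often. The delicate case is $n_\ell=\ell+O(1)$. There Theorem 3.2 shows that the chain is outside $\mathcal K_\ell(R)$ at a typical layer.

### 5.1 Full Derivation

**Lemma 5.1 (Overlap).** *Let $\gamma\ge1$ and $R\ge1$. There is $c_R>0$ such that the following holds for large $\ell$. If two original chains start from $R$-close states at layer $\ell$, their laws at layer $2\ell$ have total variation distance at most $1-c_R$.*

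*Proof.* Constants may depend on $R$. Let $J(\rho)$ be the increment of the trimmed chain from $\rho$ at a layer in $[\ell,2\ell]$, coupled synchronously over $\rho$. Entrywise,

$$J(\rho)=K(\rho)-\rho-(1-K(\rho))(e^{2\Psi}-1).$$

On $\mathcal K_\ell(2R)$ we have $1-K=O(\ell^{-2})$ and $K'-1=O(1/\ell)$. Since $n_\ell\ge c\ell$, Lemmas 2.2 and 2.3(b) give, on this set,

$$|\mathbb EJ(\rho)|\le C\ell^{-3},\qquad\mathbb E|J(\rho)|^2\le C\ell^{-5},\tag{5.1}$$

$$|\mathbb E[J(\rho)-J(\tilde\rho)]|\le\frac C\ell|\rho-\tilde\rho|+Ce^{-c\ell},\qquad\mathbb E|J(\rho)-J(\tilde\rho)|^2\le\frac C\ell|\rho-\tilde\rho|^2+Ce^{-c\ell}.\tag{5.2}$$

*Steering.* Let $N=\lfloor\tau\ell\rfloor$, with $\tau\in(0,1)$ to be chosen. Start from the two close states, $\sigma_0=\rho$ and $\tilde\sigma_0=\rho'$. For $i<N$, use layer $\ell+i$ to define

$$d_i=\frac{\tilde\sigma_i-\sigma_i}{N-i},\qquad\hat\sigma_i=\tilde\sigma_i-d_i,\qquad\sigma_{i+1}=\sigma_i+J(\sigma_i),\qquad\tilde\sigma_{i+1}=\hat\sigma_i+J(\hat\sigma_i).$$

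Let $T$ be the first index at which $\sigma_i$ or $\tilde\sigma_i$ leaves $\mathcal K_\ell(2R)$. From then on, take $\hat\sigma_i=\tilde\sigma_i$ instead. Before $T$, convexity gives $\hat\sigma_i\in\mathcal K_\ell(2R)$. If $T\ge N$, then $\hat\sigma_{N-1}=\sigma_{N-1}$, so $\tilde\sigma_N=\sigma_N$.

For $i<T'=T\wedge(N-1)$, we have

$$\hat\sigma_i-\sigma_i=(N-i-1)d_i,\qquad d_{i+1}-d_i=\frac{J(\hat\sigma_i)-J(\sigma_i)}{N-i-1}.$$

By (5.2), up to exponentially small errors, the last increment has conditional mean $O(|d_i|/\ell)$ and second moment $O(|d_i|^2/\ell)$. The inequalities of Gronwall and Doob, together with (5.1), give

$$\mathbb E\max_{i\le T'}|d_i-d_0|^2\le C\tau|d_0|^2+Ce^{-c\ell},\qquad\mathbb E\max_{i\le T'}|\sigma_i-\rho|^2\le C\tau\ell^{-4}.\tag{5.3}$$

For $i\le T'$, write

$$\tilde\sigma_i=\Big[\rho+\frac{N-i}N(\rho'-\rho)\Big]+(\sigma_i-\rho)+(N-i)(d_i-d_0).$$

The bracket lies in $\mathcal K_\ell(R)$, and $N|d_0|\le C\ell^{-2}$. Chebyshev's inequality gives $\mathbb P(T<N)\le C\tau+o(1)$. Fix $\tau$ so that this is below $1/5$ for large $\ell$.

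*The cost of steering.* Repeat the construction with untrimmed layers, counting absorption as leaving $\mathcal K_\ell(2R)$. This changes it only on an event of probability $O(e^{-c\ell})$.

An untrimmed step from $\sigma$ is a fixed function of iid $N(0,\sigma)$ vectors. For covariance matrices $P,Q\succeq\epsilon I$,

$$\mathrm{KL}\big(N(0,P)\,\|\,N(0,Q)\big)\le\tfrac12\operatorname{tr}\big(Q^{-1}(P-Q)P^{-1}(P-Q)\big)\le\frac{|P-Q|^2}{2\epsilon^2}.$$

Let $\nu$ be the law at layer $\ell+N$ of the unsteered chain from $\rho'$. The chain rule, convexity of relative entropy and (5.3) give

$$\mathrm{KL}(\mathrm{Law}(\tilde\sigma_N)\,\|\,\nu)\le Cn_\ell\ell^4\,\mathbb E\sum_{i<T\wedge N}|d_i|^2\le\frac{Cn_\ell\ell^4|\rho-\rho'|^2}N+o(1)\le\Lambda,$$

where $\Lambda$ does not depend on $\ell$ or on the two states.

If $\mathbb P(\sigma_N\in B)\ge3/4$, then $\mathbb P(\tilde\sigma_N\in B)\ge1/2$, and the entropy bound forces $\nu(B)\ge e^{-2\Lambda}/4$. So the distance at layer $\ell+N$ is at most $1-e^{-2\Lambda}/4$. It cannot increase afterwards. ∎

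**Proposition 5.2 (Closeness for Superlinear Growth).** *If $1<\gamma\le3$, then almost surely there is $R$ such that two synchronously coupled chains are $R$-close at infinitely many layers.*

*Proof.* Put $\epsilon_\ell=9\pi^2/(2\ell^2)$. By Lemma 4.3, both chains equal $(1-\epsilon_\ell)\mathbf 1\mathbf 1^\top+\epsilon_\ell I+o(\epsilon_\ell)$. They therefore eventually stay in $\mathcal K_\ell(R_0)$ for a fixed $R_0$, and

$$t_\ell:=\ell^2|\rho_\ell-\rho'_\ell|\le\frac C\ell\max_e|u_\ell^e-u_\ell'^e|.$$

If $\gamma<3$, Lemma 4.3(a) and Fatou's lemma give $\liminf t_\ell\sqrt{n_\ell/\ell}<\infty$, as required.

If $\gamma=3$, Lemma 4.3(b) first gives $t_\ell=o(\ell^{-3/4})$. For all large $j$ we have $|1/F(D_j)-1/F(D'_j)|\le Cjt_j$. Lemma 2.3(b) then yields

$$\mathbb E_j(\zeta_j-\zeta_j')^2\le Cj^2(t_j^2/n_j+e^{-cn_j})\le Cj^{-5/2}.$$

The conditional means of $\zeta_j$ and $\zeta'_j$ are almost surely absolutely summable by (4.3). Thus $\sum(\zeta_j-\zeta'_j)$ converges, and $u_\ell-u'_\ell$ is bounded by (4.2). This improves the estimate to $t_\ell=O(1/\ell)=O(\sqrt{\ell/n_\ell})$. ∎

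For linear growth we control the distances first and the smallest eigenvalue second. Let $\mathcal C_\ell(R)$ be the set of states in which every pair satisfies $1/R\le\ell D\le R$.

**Proposition 5.3 (Return of the Distances).** *Let $\gamma=1$ and $\kappa\ge1$. There is $R$, independent of $k$ and of the starting state, such that*

$$\mathbb P\big(\rho_\ell\in\mathcal C_\ell(R)\text{ for some }\ell\ge k\big)\ge1/10.$$

*Proof.* For $\kappa>1$, this follows from Lemma 3.1(a,b). Now let $n_\ell=\ell+O(1)$. We will weight layer $j$ by $\delta_j$, show that the total weight up to layer $\ell$ has order $\sqrt{\log\ell}$, and show that layers outside $\mathcal C_j(R)$ carry little of it.

For a nonnegative process $V$, write $\mu_\ell[V]=\sum_{j=k}^{\ell-1}\mathbb EV_j/j$. Call $V$ *controlled* if $\mu_\ell[V]\le C\sqrt{\log\ell}+C_*$ for all $\ell$.

*Step 1: the total weight.* Fix a pair, and put $r_j=\log y_j$ and $\Theta_j=\Psi_j+\log(1+1/j)$. At the critical slope, Lemma 2.2 reads

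$$r_{j+1}-r_j=-b(D_j)+\Theta_j,\qquad\mathbb E_j\Theta_j=O(\omega_j),\qquad\mathbb E_j\Theta_j^2=2/j+O(\omega_j).$$

Since $-r_jb(D_j)\le C/j$, it follows that

$$\mathbb E_jr_{j+1}^2-r_j^2\le C(1/j+|r_j|\omega_j+D_j^2).$$

Lemma 3.1(a) and Gronwall's inequality give $\mathbb Er_\ell^2\le C_*\log\ell$. The last two terms above then have summable expectations, so in fact $\mathbb Er_\ell^2\le C\log\ell+C_*$.

Now use the identity

$$\sum_{j=k}^{\ell-1}b(D_j)=r_k-r_\ell+\sum_{j=k}^{\ell-1}\Theta_j.$$

Taking expectations shows that $y$ is controlled. The last sum, divided by $\sqrt{2\log\ell}$, converges to $N(0,1)$ by the martingale central limit theorem. The positive part of $r_\ell$ is tight. Since $\mathbb P(N(0,1)>2^{-1/2})>1/5$, there is a constant $c_0>0$, independent of the start, such that for large $\ell$,

$$\mathbb P\Big(\sum_{j=k}^{\ell-1}\delta_j\ge c_0\sqrt{\log\ell}\Big)\ge\frac15.\tag{5.4}$$

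*Step 2: large and small distances.* Summing $\mathbb E_jy_{j+1}\le y_j+(Cy_j-cy_j^2)/j$ shows that $y^2$ is controlled.

Next let $f(r)=\log(1+e^{ar})$, whose derivatives are all bounded. Taylor expansion gives

$$\mathbb E_jf(r_{j+1})-f(r_j)\ge f''(r_j)/j-Cy_j/j-C\omega_j.$$

Since $\mathbb Ef(r_\ell)\le C_*$, the process $f''(r)$ is controlled. So is $(1\wedge y)^a\le Cf''(r)+y$. By Lemma 4.1, every $S$ is controlled.

*Step 3: unequal distances.* Take pairs $e,\tilde e$ with a common point, and put $\Delta=r^e-r^{\tilde e}$. From (4.1), (2.3) and Lemmas 2.2 and 2.3(a),

$$\mathbb E_j\Delta_{j+1}^2-\Delta_j^2\le-\frac{2\lambda}j\Delta_j(y_j^e-y_j^{\tilde e})+\frac{CS_j}j+C(1+|\Delta_j|)\Big(\delta_j^2+\frac{\delta_j^{1/4}}j+j^{-3/2}\Big).$$

The last term has summable expectation, by Step 1 and Lemma 3.1(a). Therefore the nonnegative process $\Delta(y^e-y^{\tilde e})$ is controlled.

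*Step 4: conclusion.* Let $\bar y_j=j\delta_j$ and $\underline y_j=\min_ey^e_j$, and take $M\ge4$. If $\rho_j\notin\mathcal C_j(M^2)$, then one of the following holds:

$$\bar y_j>M,\qquad\bar y_j<1/M,\qquad\bar y_j>M\underline y_j.$$

In the third case, let $\tilde e$ be a shortest pair. By the triangle inequality, it shares a point with a pair $e$ such that $y^e_j\ge\bar y_j/2$. Then $\Delta_j(y_j^e-y_j^{\tilde e})\ge\frac14\bar y_j\log(M/2)$. Steps 2 and 3 now give

$$\mathbb E\sum_{j=k}^{\ell-1}\delta_j\mathbf 1\{\rho_j\notin\mathcal C_j(M^2)\}\le\Big(\frac1M+\frac1{M^{1-a}}+\frac1{\log(M/2)}\Big)\big(C\sqrt{\log\ell}+C_*\big).$$

Choose $M$, independently of the start, so that this is below $\frac{c_0}{10}\sqrt{\log\ell}$ for large $\ell$. By Markov's inequality and (5.4), with probability at least $1/10$ some layer $j$ has $\rho_j\in\mathcal C_j(M^2)$. ∎

Well separated points may still be almost linearly dependent. The kink of the ReLU repairs this, as we prove in Appendix B.

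**Lemma 5.4 (Return of Full Rank).** *Let $\gamma=1$. For each $R$ there is $R'$ such that the following holds for large $\ell$. The chain started in $\mathcal C_\ell(R)$ at layer $\ell$ satisfies $\rho_j\in\mathcal K_j(R')$ for some $j\in[\ell,2\ell]$ with probability at least $1/2$.*

*Proof of Theorem 2.1(2).* We claim that original chains started at layer $k$ from any two states can be coupled so that, with probability at least $1-\varepsilon_k$, they are $R$-close infinitely often for some $R$. For $1<\gamma\le3$, this follows from Proposition 5.2.

For $\gamma=1$, place the two configurations in orthogonal subspaces and pass all $2m$ points through the same network. Apply Proposition 5.3 and Lemma 5.4 to the trimmed chain of these $2m$ points. From any state at any large layer, it later visits $\mathcal K_j(R')$ with probability at least $1/20$. By Lévy's zero-one law, it almost surely makes infinitely many such visits. At each visit, the two diagonal $m\times m$ blocks are $R''$-close for a fixed $R''$, because $n_j\asymp j$. This proves the claim.

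Let $A\subset\mathcal E$ be a tail event, and let $h_\ell(\rho)$ be its probability for the original chain started from $\rho$ at layer $\ell$. Along each chain, $h_\ell(\rho_\ell)\to\mathbf 1_A$ almost surely. By Lemma 5.1, the two values differ by at most $1-c_R$ at every large layer where the chains are $R$-close. On the event in the claim, the two indicators must therefore agree.

It follows that $h_k$ is within $\varepsilon_k$ of a constant $p_k$ on $\mathcal R$. For every initial $\rho$,

$$\mathbb P_\rho(A)=(p_k+O(\varepsilon_k))\,\mathbb P_\rho(\rho_k\in\mathcal R).$$

Letting $k\to\infty$ shows that $\mathbb P_\rho(A\mid\mathcal E)=\lim_kp_k$ does not depend on $\rho$. Equation (2.2) completes the proof. ∎

## 6 Discussion

**Collapse and Loss of Information.** The speed at which correlations approach one is often used to measure how much a network loses about its inputs. Theorem 2.1 shows that these two notions can point in opposite directions. Narrow networks collapse fastest, yet the collapse turns off the nonlinearity and preserves information in the ratios of distances. Conversely, widths $\ell^3$ and $\ell^4$ give the same limit of $q_\ell$, and only the second remembers.

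**Width Profiles as a Scaling Tool.** Shaping obtains a nondegenerate limit by changing the activation. Linear widening leaves the activation unchanged and holds the ratio of depth to width fixed at every layer. The rescaled correlation then has an equilibrium, whose Gamma law concentrates at the infinite-width value as $\kappa\to\infty$.

**Scope and Open Questions.** Our observer sees the directions of the features exactly, but sees neither their lengths nor the weights. The results concern initialization and a fixed number of inputs, and they give no rate of forgetting. In the memory phases, we do not know whether every pair $\rho\ne\rho'$ can be distinguished. It would also be natural to determine how shaping or skip connections move the two thresholds.

## A Technical Lemmas for a Single Layer

For nonzero vectors $v,v'$, the squared distance between their directions is

$$\frac{|v-v'|^2-(|v|-|v'|)^2}{|v||v'|}.$$

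Hence on a regular layer $\Psi=G(\bar\xi)$, where

$$\begin{aligned}G(z)&=\frac12\log\Big(1+z_3-\frac{z_4^2}{(\sqrt{1+z_1}+\sqrt{1+z_2})^2}\Big)-\frac14\log\big((1+z_1)(1+z_2)\big)\\&=\frac{2z_3-z_1-z_2}4+\frac{z_1^2+z_2^2-2z_3^2-z_4^2}8+O(|z|^3).\end{aligned}\tag{A.1}$$

Extend $G$ from $|z|\le1/4$ to a smooth compactly supported function that is even in $z_4$. On an irregular layer, $\Psi=b(D)$. Thus $\Psi$ is bounded, and replacing it by $G(\bar\xi)$ changes the expectations below by $O(e^{-cn})$.

*Proof of Lemma 2.2.* Since $\mathbb E|\bar\xi|^3\le Cn^{-3/2}$, it remains to find the covariance of $\xi$ up to $O(D^{1/4})$. We may assume $D\le1$.

Write $x'=x\cos\theta+v\sin\theta$ with $v\perp x$ a unit vector. Put $g=\langle w,x\rangle$, $h=\langle w,v\rangle$ and $\chi=\mathbf 1\{g>0\}$. The neuron can have different signs on the two inputs only if $|g|\le|h|\tan\theta$, and

$$\mathbb E\big[(1+|g|+|h|)^4\,\mathbf 1\{|g|\le|h|\tan\theta\}\big]\le CD.\tag{A.2}$$

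When the signs agree, $U'-U=\sqrt2\chi\,(h\sin\theta-g(1-\cos\theta))$. Hence $\|p-\sqrt2\chi h\|_4\le CD^{1/4}$, and

$$\|\xi-\xi^0\|_2\le CD^{1/4},\qquad\xi^0=(2\chi g^2-1,\ 2\chi g^2-1,\ 2\chi h^2-1,\ 4\chi gh).\tag{A.3}$$

The coordinates of $\xi^0$ have variances $5,5,5,8$, and $\mathbb E\xi_1^0\xi_3^0=1$. Evaluated at $\xi^0$, the linear part of (A.1) therefore has variance $2$, and the quadratic part has mean $-1$. Averaging over the $n$ rows divides both by $n$. ∎

*Proof of Lemma 2.3.* We first check that $\|\xi-\tilde\xi\|_2\le Ct$, possibly after changing the sign of $\tilde\xi_4$. This change does not affect $G$.

In case (a), we may assume $\delta\le1$. List the common point first in both pairs. Their tangent directions satisfy $\min_\pm|v\pm\tilde v|^2\le2S$, so the bound follows from (A.3).

In case (b), the lower bound on the eigenvalues gives $|\rho^{1/2}-\tilde\rho^{1/2}|\le C\ell|\rho-\tilde\rho|=Ct/\ell$. Thus $U$ and $U'$ change by at most $Ct/\ell$ in $L^4$. The number $F(D)=\|U'-U\|_2$ is at least $c/\ell$ and changes by at most $Ct/\ell$. So $p$ changes by at most $Ct$ in $L^4$, which gives the bound.

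The two averages $z,\tilde z$ are therefore centered, with $\|z-\tilde z\|_2\le Ct/\sqrt n$ and $\|z\|_2+\|\tilde z\|_2\le C/\sqrt n$. The second estimate of the lemma follows because $f\circ G$ is Lipschitz. The first follows from

$$f(G(z))-f(G(\tilde z))=\langle\nabla(f\circ G)(0),z-\tilde z\rangle+O\big((|z|+|\tilde z|)|z-\tilde z|\big).\qquad∎$$

*Proof of Lemma 2.4.* The function $s\mapsto(s+\eta)^a$ is $\eta^{a-1}$-Lipschitz on $[0,\infty)$, so the claim is immediate if $\delta>1$. Otherwise let $x$ be the common point. In the notation above, put

$$\mathbf u=\frac{\varphi(Wx)}{\sqrt n},\qquad\mathbf p=\frac{\varphi(Wx')-\cos\theta\,\varphi(Wx)}{\sqrt n\sin\theta},\qquad\mathbf p^0=\sqrt{2/n}\,(\chi_ih_i)_{i\le n}.$$

Define $\tilde{\mathbf p}$ and $\tilde{\mathbf p}^0$ in the same way for the other pair. On a regular layer, $S_+$ is the squared sine of the angle between the projections of $\mathbf p,\tilde{\mathbf p}$ onto $\mathbf u^\perp$. Let $S^0$ be the corresponding quantity for $\mathbf p^0,\tilde{\mathbf p}^0$.

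We always have $|\mathbf p_i|\le\sqrt{2/n}\,|h_i|$, and $\mathbf p_i=\mathbf p_i^0$ when the signs agree. Since $g$ is independent of $(h,\tilde h)$, the estimate (A.2) remains true with $|\tilde h|$ added to the polynomial factor. Thus the Gram matrices of $(\mathbf u,\mathbf p,\tilde{\mathbf p})$ and $(\mathbf u,\mathbf p^0,\tilde{\mathbf p}^0)$ differ by $O(\delta)$ in $L^1$.

The second Gram matrix lies within $1/10$ of its mean with probability $1-O(e^{-cn})$. That mean has unit diagonal, and the other entries of its first row vanish. The squared sine is therefore a uniformly Lipschitz function of the Gram matrix within distance $1/5$ of the mean. It is also bounded, so

$$\mathbb E|S_+-S^0|\le C(\delta+e^{-cn}).\tag{A.4}$$

Condition on $Wx$, and let $N+1$ be its number of positive entries. Up to a common factor, the projections of $\mathbf p^0,\tilde{\mathbf p}^0$ are $\mathbf g$ and $\mathbf g'=\pm\sqrt{1-S}\,\mathbf g+\sqrt S\,\mathbf g''$. Here $\mathbf g,\mathbf g''$ are independent standard Gaussian vectors in $\mathbb R^N$. Hence

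$$S^0=SZ,\qquad Z=\frac{\operatorname{dist}(\mathbf g'',\mathbb R\mathbf g)^2}{|\mathbf g'|^2}.$$

On the exponentially unlikely event $N<n/4$, redefine $Z=1$ and $S^0=S$. This preserves (A.4).

The numerator and denominator of $Z$ have laws $\chi^2_{N-1}$ and $\chi_N^2$. Their expected logarithms differ by $-1/N+O(N^{-2})$. Chi-square moment bounds and Hölder's inequality then give

$$-C/n\le\mathbb E\log Z\le-c/n,\qquad\mathbb E[(1+Z)\log^2Z]\le C/n.$$

Consequently $\mathbb EZ^a\le1-c/n$ for small $a$.

Finally, write $(s+\eta)^a=s^a+\eta^a\psi(\log(s/\eta))$, where $\psi(r)=(1+e^r)^a-e^{ar}$ has bounded first and second derivatives. Taylor expansion gives

$$\mathbb E(SZ+\eta)^a\le(S+\eta)^a-cS^a/n+C\eta^a/n,$$

which also holds trivially when $S=0$. Combine this with $S^a\ge(S+\eta)^a-\eta^a$ and (A.4). ∎

## B Return of Full Rank

*Proof of Lemma 5.4.* Constants may depend on $R$, and $K$ acts entrywise.

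*Step 1: the kink adds variance in the missing directions.* We claim that for large $\ell$ and all $\rho\in\mathcal C_\ell(2R)$,

$$\ell^3(K(\rho)-\rho)+C\ell^2\rho\succeq C^{-1}I.\tag{B.1}$$

Otherwise there are counterexamples with $\ell,C\to\infty$, witnessed by unit vectors $v$. Realize the points in $\mathbb R^m$ with $x^1$ fixed. Along a subsequence, $v$ converges, and the vectors $\ell(x^\alpha-x^1)$ converge to distinct points $Y^\alpha\perp x^1$.

The first matrix in (B.1) converges to $[\lambda|Y^\alpha-Y^\beta|^3]$. Failure of (B.1) therefore forces $\ell\sum v_\alpha x^\alpha\to0$. The limiting unit vector satisfies

$$\sum_\alpha v_\alpha=0,\qquad\sum_\alpha v_\alpha Y^\alpha=0,\qquad\sum_{\alpha,\beta}v_\alpha v_\beta|Y^\alpha-Y^\beta|^3\le0.$$

By scaling and rotation invariance, there is $c_m>0$ such that

$$|Y|^3=c_m\int_{\mathbb R^m}\big(\cos\langle z,Y\rangle-1+\tfrac12\langle z,Y\rangle^2\big)|z|^{-m-3}dz.$$

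The two linear constraints cancel the polynomial terms, so the double sum equals

$$c_m\int_{\mathbb R^m}\Big|\sum_\alpha v_\alpha e^{i\langle z,Y^\alpha\rangle}\Big|^2|z|^{-m-3}dz.$$

This is positive because the $Y^\alpha$ are distinct, a contradiction.

*Step 2: drift of the determinant.* For $\eta\in(0,1)$, put $M=\rho+\eta\ell^{-2}I$ and $f(\rho)=\log\det M$. Below, constants do not depend on $\eta$, provided $\ell$ is large in terms of $\eta$.

Consider one layer in $[\ell,2\ell]$, started from $\rho\in\mathcal C_\ell(2R)$. Let $z_i\sim N(0,\rho)$ be its pre-activations, and define

$$V=\frac1n\sum_i\varphi(z_i)\varphi(z_i)^\top,\qquad Q=\operatorname{diag}V,\qquad\Xi=M^{-1/2}(V+\eta\ell^{-2}Q)M^{-1/2}-I.$$

If the layer is regular and $|\Xi|\le1/2$, the next state $\rho_+$ satisfies

$$f(\rho_+)-f(\rho)=\log\det(I+\Xi)-\log\det Q\ge\operatorname{tr}\Xi-|\Xi|^2-\operatorname{tr}(Q-I).\tag{B.2}$$

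The matrix $\Xi$ is an average of iid terms of norm at most $|M^{-1/2}\varphi(z)|^2+|\varphi(z)|^2+C$. Write $\varphi(z)=\sqrt2\,\mathbf 1\{z^1>0\}z+\mathbf e$. The Gaussian vector $M^{-1/2}z$ has covariance at most $I$. The error satisfies $|\mathbf e|\le C\max_\alpha|z^\alpha-z^1|$ and vanishes outside an event of probability $O(1/\ell)$. Hence $M^{-1/2}\mathbf e\to0$ in every $L^p$, and the summands of $\Xi$ have fourth moments at most $C$.

Also,

$$\mathbb E\Xi=M^{-1/2}(K(\rho)-\rho)M^{-1/2}=O(1/(\eta\ell)).$$

It follows that $\|\Xi\|_4\le C\ell^{-1/2}$, so (B.2) holds outside an event of probability $O(\ell^{-2})$. That event contributes $o(1/\ell)$ to the expectation of either side. For the left side, use $|f|\le C\log(\ell/\eta)$; for the right side, use Cauchy–Schwarz. With (B.1) and $\operatorname{tr}(M^{-1}\rho)\le m$, we obtain

$$\mathbb Ef(\rho_+)-f(\rho)\ge c\ell^{-3}\operatorname{tr}M^{-1}-C/\ell.\tag{B.3}$$

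*Step 3: stopping.* For $\tau\in(0,1/2)$, let $T$ be the first $j\ge\ell$ at which one of the following holds:

$$\rho_j\succeq\eta\ell^{-2}I,\qquad\rho_j\notin\mathcal C_\ell(2R),\qquad j\ge(1+\tau)\ell.$$

Before $T$, the drift in (B.3) is at least $(c/(2\eta)-C)/\ell$. Since $\Psi$ is bounded, all distances at time $T$ are $O(1/\ell)$, so all but one eigenvalue of $\rho_T$ are $O(\ell^{-2})$. Therefore $f(\rho_T)-f(\rho_\ell)\le C+m\log(1/\eta)$. For small $\eta$, optional stopping gives

$$\mathbb E(T-\ell)\le C\ell\,\eta\log(1/\eta).$$

The third stopping condition thus holds at $T$ with probability at most $C\eta\log(1/\eta)/\tau$.

Before $T$, each increment of $\log D$ has conditional mean and second moment $O(1/\ell)$. By Doob's inequality, the second condition holds at $T$ with probability at most $C\tau$.

Choose $\tau$ and then $\eta$ so that both probabilities are at most $1/4$. On the remaining event, $\rho_T\in\mathcal C_\ell(2R)$ and $\rho_T\succeq\eta\ell^{-2}I$. Hence $\rho_T\in\mathcal K_T(R')$ with $R'=\max(8R^2,1/\eta)$. ∎
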